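# THE COST OF POOR SCALING IN VARIABLE METRIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Worst-Case Power Laws for Well-Conditioned Functions of Many Variables

The DFP and BFGS algorithms, with exact line search and the identity as initial matrix, are studied on functions whose Hessian eigenvalues lie between $L/\kappa$ and $L$. For every fixed $\kappa>1$, examples are constructed on which they need $L^{a-o(1)}$ iterations per digit as $L\to\infty$. The exponent $a=a(\kappa)$ is positive and tends to 1 as $\kappa\to\infty$. The examples require a relative accuracy of $\exp(-\log^3L)$ or finer, and their dimension is about the number of iterations. If the objective is scaled once, the cost is bounded independently of $L$.

Upper bounds valid in every dimension show that the exponent is correct within an absolute constant factor. As $\kappa\to1$, its order is $(\kappa-1)^2/\log(1/(\kappa-1))$.

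## 1. Introduction

A variable metric algorithm minimizes a function $f$ of $n$ variables by steps

$$x_{i+1}=x_i-\alpha_iD_ig_i,$$

where $g_i=\nabla f(x_i)$ and the matrix $D_i$ is built from earlier gradients. Suppose that $D_0=I$ and that the line search is exact. On a quadratic, the DFP and BFGS algorithms then produce the conjugate gradient iterates, so multiplying $f$ by a positive constant has no effect. On other functions the constant matters.

Bard [1] connected sensitivity to scale with roundoff. Oren and Luenberger [11, §5] proposed an explanation that applies in exact arithmetic. If the Hessian $H$ is well conditioned but has eigenvalues of a large order $L$, the first update raises the condition number of $H^{1/2}D_iH^{1/2}$ to order $L$. Their single-step convergence rate then guarantees a relative decrease of only about $1/L$. They argued that this rate takes over when nonquadratic terms destroy conjugacy, with serious consequences for large $n$, and they introduced self-scaling as the remedy. Their evidence was an upper bound and experiments in six variables. It leaves open how slow the unscaled algorithms can really be.

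Shanno and Phua [16] later recommended scaling only the first update, and Nocedal and Yuan [10] analyzed scaling at every update. For the unscaled algorithms, Powell [12] proved superlinear convergence, and explicit global bounds were given by Jin, Jiang and Mokhtari [5] and by Rodomanov [15]. In our setting the bound of [5] is $O(n\log L+\kappa^{3/2}\log(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$.

The closest slow examples known to us are quadratics. Those of Powell [14] use unit steps. That of Ding, Jin, Yang and Zhou [3] uses exact steps, but its condition number grows with the length of the run. No quadratic can show an effect of scale under exact line search.

In this paper we prove that poor scaling costs a power of $L$ in the worst case, however close $\kappa$ is to 1, provided that the dimension is large and the accuracy high. For large $\kappa$ the power approaches the one suggested by the single-step rate. For $\kappa$ near 1 we prove that this suggestion is much too pessimistic, and we determine the order of the true exponent.

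## 2. Convergence of the Unscaled Algorithms

Fix $\kappa>1$ and put $\mu=L/\kappa$. Let $\mathcal C(\kappa,L)$ consist of the twice continuously differentiable functions, on any $\mathbb R^n$, with $\mu I\preceq\nabla^2f\preceq LI$. A prime denotes transposition and $|\cdot|$ is the Euclidean norm.

*Algorithm 1.* Start with a point $x_0$, $D_0=I$ and $i=0$.

*Step 1.* Stop if $g_i=0$. Otherwise minimize $f$ along $-D_ig_i$ to obtain $x_{i+1}$. Put $p_i=x_{i+1}-x_i$ and $q_i=g_{i+1}-g_i$.

*Step 2.* Choose $\theta_i\ge0$ and, omitting subscripts on the right, set

$$D_{i+1}=D-\frac{Dqq'D}{q'Dq}+\theta\,(q'Dq)\,uu'+\frac{pp'}{p'q},\qquad u=\frac p{p'q}-\frac{Dq}{q'Dq}.$$

*Step 3.* Repeat with $i+1$ in place of $i$.

This is the family of [11] with all scale factors equal to 1. By Dixon's theorem [4], the points $x_i$ do not depend on the $\theta_i$. We therefore take $\theta_i=1$, the BFGS update, in all proofs.

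Write $\Delta_i=f(x_i)-\min f$. Let $k^*(\kappa,L,\varepsilon)$ be the supremum, over $n$, $f\in\mathcal C(\kappa,L)$ and $x_0$, of the first $k$ with $\Delta_k\le\varepsilon\Delta_0$. Define

$$B_i=D_i^{-1},\qquad b_i=g_i'D_ig_i,\qquad d_i=-D_ig_i/b_i,\qquad A_i=B_i-g_ig_i'/b_i .$$

The matrix $A_i$ is positive semidefinite, its null space is spanned by $d_i$, and $g_i'd_i=-1$. With $c_i=p_i'q_i$, exact line search gives

$$p_i=c_id_i,\qquad B_{i+1}=A_i+q_iq_i'/c_i. \tag{1}$$

Our first bound comes from the trace and determinant argument of Powell [13] and Byrd and Nocedal [2]; compare [5].

**PROPOSITION 1.** *If $L\ge1$ and $0<\varepsilon<1$, then $k^*(\kappa,L,\varepsilon)\le1+4\kappa^2L\log(1/\varepsilon)$.*

**PROOF.** We have $|q_i|^2/c_i\le L$ and $B_k\preceq I+\sum_{i<k}q_iq_i'/c_i$. Also, $B_k-I$ has at most $k$ negative eigenvalues, each greater than $-1$. Hence

$$\sum_{i<k}\frac{|g_i|^2}{b_i}\le k(1+L),\qquad \prod_{i<k}\frac{b_i}{c_i}=\det B_k\le(1+L)^k,\qquad B_k\preceq(1+kL)I. \tag{2}$$

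Now $\Delta_i-\Delta_{i+1}\ge\mu|p_i|^2/2\ge c_i/(2\kappa)$, and

$$2\mu\Delta_i\le|g_i|^2\le2L\Delta_i. \tag{3}$$

By (2) and the inequality of the arithmetic and geometric means,

$$\log\frac{\Delta_0}{\Delta_k}\ge\frac\mu\kappa\sum_{i<k}\frac{c_i}{|g_i|^2}\ge\frac{k\mu}{\kappa(1+L)^2}\ge\frac k{4\kappa^2L}.\qquad∎$$

To state the main results, put

$$K=\frac{(\kappa+1)^2}{4\kappa},\qquad \xi=K^{1/3},\qquad \rho=\frac{\sqrt\xi-1}{\sqrt\xi+1},\qquad a=a(\kappa)=\frac{\log\xi}{\log\xi+8\log(1/\rho)}. \tag{4}$$

**THEOREM 1.** *For every $\kappa>1$ there is an $L_0(\kappa)$ with the following property. If $L\ge L_0$ and $\log(1/\varepsilon)\ge\log^3L$, there exist an integer*

$$k\ge L^a(\log L)^{-5}\log(1/\varepsilon),$$

*an infinitely differentiable $f\in\mathcal C(\kappa,L)$ of $k+1$ variables, and a point $x_0$, such that Algorithm 1 has $\Delta_k>\varepsilon\Delta_0$.*

**THEOREM 2.** *Let $\eta=\sqrt{K-1}=(\kappa-1)/(2\sqrt\kappa)$. Suppose that $\eta\le1/100$, and put $a^*=20\eta^2/\log(1/(48\eta))$. There is an $L_1(\kappa)$ such that, for $L\ge L_1$ and $0<\varepsilon<1$,*

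$$k^*(\kappa,L,\varepsilon)\le1+5\eta^{-4}L^{a^*}\bigl(1+\log(1/\varepsilon)\bigr).$$

Theorem 1 is proved in §§3–4 and Theorem 2 in §5.

## 3. Prescribed Gradients and the Updating Formula

We shall prescribe points, gradients and values $(x_i,g_i,f_i)$, and then fit a function to them. Put

$$E_{ij}=f_i-f_j-g_j'(x_i-x_j),\qquad T=\sqrt\xi\,\frac{2\mu L}{L+\mu}.$$

**LEMMA 1.** *Suppose that finitely many data satisfy, for all $i\ne j$ and with $C=2\min(E_{ij},E_{ji})$,*

$$|g_i-g_j|^2<\xi^{5/2}\,TC,\qquad |x_i-x_j|^2<\xi^{1/2}\,C/T. \tag{5}$$

*Then some infinitely differentiable $f\in\mathcal C(\kappa,L)$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**PROOF.** By Taylor, Hendrickx and Glineur [17, Theorem 4], a $\mu$-strongly convex interpolant with $L$-Lipschitz gradient exists if and only if

$$|g_i-g_j|^2+\mu L|x_i-x_j|^2\le2LE_{ij}+2\mu E_{ji}\quad\text{for all }i,j.$$

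Since $\xi^{5/2}T=\mu L\xi^{1/2}/T=(L+\mu)/2$, these inequalities hold strictly for $i\neq j$. They therefore hold with a slightly larger $\mu$ and a slightly smaller $L$.

Convolve the resulting interpolant with a narrow smooth kernel. This preserves the curvature bounds and makes arbitrarily small errors in the data. The $x_i$ are distinct because $C>0$. We can thus remove the errors by adding small affine functions multiplied by fixed cutoff functions with disjoint supports. ∎

The next lemma is a form of the relation between BFGS and preconditioned conjugate gradients (Nazareth [8]; a special case is used in [3]). The index 0 may stand for any iterate.

**LEMMA 2.** *Let $g_1,\dots,g_s$ be nonzero. Suppose that $A_0y_j=g_j$ and $g_i'y_j=0$ for $0\le i\le s$, $1\le j\le s$, $i\ne j$. Run (1) with these gradients and any positive $c_0,\dots,c_{s-1}$. Then $b_j=g_j'y_j$ for $j\ge1$, and for $k\le s$,*

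$$d_k=d_0-\sum_{j=1}^k\frac{y_j}{b_j},\qquad A_k=A_0-\sum_{j=1}^k\frac{g_jg_j'}{b_j}+\sum_{j<k}\frac{q_jq_j'}{c_j}. \tag{6}$$

*Moreover, $g_i'd_k=-1$ for $i\le k$ and $g_i'd_k=0$ for $i>k$. In particular, $g_{k+1}'p_k=0$ and $p_k'q_k=c_k$.*

**PROOF.** Define $b_j$, $d_k$, $A_k$ by the stated formulae. Since $g_j'd_0=y_j'A_0d_0=0$ for $j\ge1$, the inner products are as asserted. Hence $q_j'd_{k+1}=0$ for $j\le k$, and

$$(A_k+q_kq_k'/c_k)\,d_{k+1}=-g_{k+1}/b_{k+1}.$$

Together with $g_{k+1}'d_{k+1}=-1$, this shows by induction that the formulae agree with the definitions of §2. ∎

We shall move individual eigenvalues by the following device. Repeating it produces exponentially small eigenvalues, much as in Kahan's triangular matrices [6].

**LEMMA 3.** *Let $T\ge\max(2,\xi)$, $t\in[T,\xi T]$ and $A=\mathrm{diag}(1,\lambda)$ with $\lambda\ge1$. In each case below there is a $v$ with $v'A^{-1}v=1$ such that $A+(t-1)vv'$ has the eigenvalue $\ell$, and $v$ obeys the stated bound.*

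*(a) Lowering: $\max(1,\lambda/\xi)\le\ell\le\min(t,\lambda)$. Then $|v|^2\le\xi t/(t-1)$.*

*(b) Raising: $\max(t,\lambda)\le\ell\le\xi\lambda$. Then $|v|^2\le4\ell/T$.*

**PROOF.** Take $v=(\cos\phi,\sqrt\lambda\sin\phi)'$. The determinant is always $t\lambda$. As $\phi$ goes from $0$ to $\pi/2$, the eigenvalues go continuously from $\{t,\lambda\}$ to $\{1,t\lambda\}$, so $\ell$ is attained. The trace gives $(t-1)|v|^2=\ell+t\lambda/\ell-1-\lambda$. This is at most $\xi t$ in case (a), and at most $2\ell$ in case (b). ∎

The slow steps will come from a weighted version of the tridiagonal matrices customary in lower bounds [9]. The weights fall and rise geometrically. The same pattern is visible in Case 5 of the appendix to [11], where successive decreases of DFP are about 562, 7.6, 0.38, 13 and 906.

For positive integers $m$ and $J$, put

$$N=8mJ,\qquad \Lambda=\rho^{-8m},\qquad \Theta=T/(1-\rho)^2.$$

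Let $h(i)$ be the distance from $i$ to the nearest multiple of $8m$. Define

$$\delta_i=\rho^{2\min(h(i-1),h(i))}\quad(1\le i\le N),\qquad \beta_i=\Theta\rho^{2h(i)}/n_i\quad(0\le i\le N),$$

where $n_i=2$ if $0<i<N$ and $4m$ divides $i$, and $n_i=1$ otherwise. Let $t_0\le\dots\le t_N$ be the eigenvalues associated with the Rayleigh quotient

$$\sum_{i=1}^N\frac{(z(i)-z(i-1))^2}{\delta_i}\Big/\sum_{i=0}^N\frac{z(i)^2}{\beta_i}. \tag{7}$$

Let $z_0,\dots,z_N$ be eigenvectors that are orthonormal for the denominator. Then $t_0=0$, and $z_0$ is the constant $W^{-1/2}$, where $W=\sum1/\beta_i\le4N\Lambda/T$.

**LEMMA 4.**

*(a) $T\le t_j\le\xi T$ for $J\le j\le N$.*

*(b) $\Theta j^2/(2\Lambda N^2)\le t_j\le2\Theta/\Lambda$ for $1\le j<J$.*

*(c) $z_j(i)^2\le2\beta_i/J$ for all $i,j$.*

**PROOF.** (a) The $t_j$ are the eigenvalues of $M'M$, where row $i$ of $M$ has the two entries $-\sqrt{\beta_{i-1}/\delta_i}$ and $\sqrt{\beta_i/\delta_i}$. Write $M=\sqrt\Theta\,(U+\rho V)$, assigning to $U$ the entry of each row at the index with smaller $h$. The nonzero columns of $U$ are orthonormal, and so are those of $V$. Exactly $J$ columns of $U$ vanish, namely those with $h=4m$. Thus the $N+1-J$ largest singular values of $M/\sqrt\Theta$ lie in $[1-\rho,1+\rho]$. Finally, $(1+\rho)^2/(1-\rho)^2=\xi$.

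(b) We have $\delta_i\le1$ and $1/\beta_i\le2\Lambda/\Theta$. With unit weights the eigenvalues are $4\sin^2(\pi j/(2N+2))\ge j^2/N^2$. The min-max principle gives the lower bound.

For the upper bound, use the $J$-dimensional space of vectors that are constant on each block $8m(l-1)\le i<8ml$, with $N$ included in the last block. Every jump has $\delta_i=1$, and every block contains an index with $1/\beta_i=2\Lambda/\Theta$. So (7) is at most $2\Theta/\Lambda$ on this space.

(c) Reflect the path at both ends to form a cycle of $2N$ vertices, and halve $\beta_0$ and $\beta_N$. The weights on the cycle are periodic, with $2J$ periods. The even extension of $z_j$ is an eigenvector of squared norm 2. Its eigenspace is invariant under a shift by one period, and has dimension at most 2 by the three-term recurrence. The orthogonal projector onto this space therefore has diagonal entries at most $2/(2J)$, which gives (c). ∎

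## 4. Construction of a Slowly Convergent Example

The example consists of *phases*. A phase is slow because it uses eigenvectors of $A$ with widely spread eigenvalues. It destroys these eigenvalues, but its many steps create new ones for later phases.

Throughout this section $\kappa$ is fixed and $L\to\infty$. All $O$ and $o$ terms are uniform over the phases and over $\varepsilon$. Put $\Gamma=\log L$, and let $m$ be the least integer with $(\xi\rho^{-8})^m\ge2\xi^2\Theta$. Then

$$m\asymp\log L,\qquad \xi^m\asymp L^a,\qquad \Lambda\asymp L^{1-a}. \tag{8}$$

A *level* is a number $T\xi^i>1$ with $i$ an integer. Function values are always assigned by $f_{i+1}=f_i-c_i/2$.

A *checkpoint* is an iterate whose quantities $g,d,A$ satisfy

$$\bigl|\,|g|^2d+g\,\bigr|\le2|g|/\Gamma, \tag{9}$$

together with an orthonormal set of eigenvectors of $A$ of three kinds:

- *fresh* vectors, which have eigenvalue 1 and are orthogonal to $g$;
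- *stock* vectors, whose eigenvalues are levels, and which are orthogonal to $g$;
- *raw* vectors, whose eigenvalues lie in $[T,\xi T]$.

A phase of size $J$ starts at a checkpoint. To each $j=0,\dots,N$ we assign one or two of these vectors, using none twice, and choose $v_j$ in their span as follows.

- For $j=0$, take a vector $u$ with eigenvalue $\lambda_0\ge\Gamma\Lambda N^2$, and set $v_0=\sqrt{\lambda_0}\,u$.
- For $1\le j<J$, take a stock vector $u$ whose level $\lambda_j$ satisfies $T\le t_j\lambda_j<\xi T$, and set $v_j=\sqrt{\lambda_j}\,u$.
- For $j\ge J$ there are two options. A *plain* index has a fresh vector as $v_j$. A *conversion* pairs a fresh vector with a stock or raw vector, and takes $v_j$ from Lemma 3 with $t=t_j$ and a level $\ell$ as target.

We require

$$\sum_{\text{raising }j}|v_j|^2=o(J). \tag{10}$$

Let $w_j$ solve $Aw_j=v_j$ in the span assigned to $j$. These spans are orthogonal to one another and to $d$, and $v_j'w_j=1$. Prescribe the next gradients to be $G_0,\dots,G_N,g^+$, where

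$$G_i=\sigma\sum_{j=0}^Nz_j(i)\,v_j .$$

Choose $\sigma>0$ so that the common term $\bar g=\sigma W^{-1/2}v_0$ has norm $R=|g|/\Gamma$. Take $g^+$ to be $R/\Gamma$ times one more fresh vector. The constants $c_i$ of the $N+2$ steps are, in order,

$$|g|^2/T,\quad\sigma^2\delta_1,\ \dots,\ \sigma^2\delta_N,\quad R^2/T.$$

The first and last steps are called *long*, with *sizes* $|g|$ and $R$. The points $X_0,\dots,X_N$ with gradients $G_0,\dots,G_N$ form the *chain*.

**PROPOSITION 2.** *A phase has the following properties.*

*(a) Every step has $g_{i+1}'p_i=0$, and every pair of chain points satisfies (5).*

*(b) The chain has diameter $o(R/T)$ and total decrease $o(R^2/T)$, and $G_i=\bar g+o(R)$. The long steps are $-g/T+o(|g|/T)$ and $-\bar g/T+o(R/T)$.*

*(c) The phase ends at a checkpoint, and unused fresh and stock vectors are retained. Any $r$ conversions with the same target yield at least $r-2$ new stock vectors of that level. If there are $r$ plain indices, there are at least $r-2$ raw vectors.*

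**PROOF.** Put $\Pi=I+dg'$. Then $A\Pi=A$ and $g'\Pi=0$. By (9), $\Pi y=y+o(|y|)$ when $y$ is orthogonal to $d$.

Since $\sum_jz_j(i)z_j(l)$ equals $\beta_i$ for $i=l$ and 0 otherwise, Lemma 2 applies. The vector $y$ belonging to $G_i$ is $\sigma\Pi\sum_jz_j(i)w_j$, with $b=\sigma^2\beta_i$. The one belonging to $g^+$ is $g^+$ itself. Thus $g_{i+1}'p_i=0$ on every step.

Summing the eigenvector equations gives, for $j\ge1$,

$$\sum_{l<i}\frac{z_j(l)}{\beta_l}=-\frac{z_j(i)-z_j(i-1)}{t_j\delta_i}\qquad(1\le i\le N),$$

and the sum over all $l$ is zero. By (6), the direction at $X_{i-1}$ is

$$d-\vartheta_i\frac{\Pi\bar g}{R^2}+\frac1\sigma\,\Pi\sum_{j\ge1}\frac{z_j(i)-z_j(i-1)}{t_j\delta_i}\,w_j,\qquad \vartheta_i=\frac1W\sum_{l<i}\frac1{\beta_l}\le1. \tag{11}$$

At $X_N$ the direction is

$$d-\Pi\bar g/R^2=-\bar g/R^2+o(1/R). \tag{12}$$

Also $R^2=\sigma^2\lambda_0/W\ge\sigma^2\Gamma NT/4$, so

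$$\sigma^2\sum_i\delta_i\le4R^2/(\Gamma T). \tag{13}$$

(a) Fix $i<l$ and put $C=\sigma^2(\delta_{i+1}+\dots+\delta_l)$. By the inner products in Lemma 2, both quantities $E$ for the pair $X_i,X_l$ equal $C/2$. For $j\ge1$ let

$$\zeta_j=\sigma\,(z_j(l)-z_j(i))/\sqrt{t_j}.$$

The $N$ vectors with components $(z_j(s)-z_j(s-1))/\sqrt{t_j\delta_s}$ form an orthonormal basis of $\mathbb R^N$. Hence $\sum\zeta_j^2=C$. From the definition of $G_i$ and from (11),

$$G_l-G_i=\sum_{j\ge1}\zeta_j\sqrt{t_j}\,v_j,\qquad X_l-X_i=\Pi\sum_{j\ge1}\frac{\zeta_j}{\sqrt{t_j}}\,w_j+O(C/R).$$

By (13), the last term is $o(\sqrt{C/T})$. We have $|w_j|^2=1/\lambda_j$ for $j<J$ and $|w_j|\le1$ for $j\ge J$. Thus $|w_j|^2/t_j\le1/T$ for every $j\ge1$, and

$$|X_l-X_i|^2\le(1+o(1))\,C/T.$$

Every $j\ge1$ other than a raising conversion has $t_j|v_j|^2\le(1+o(1))\xi^2T$. For raising conversions we use Lemma 4(c). Each $\beta_i$ is at most $\Theta$ times either adjacent $\delta$, so

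$$t_j\zeta_j^2\le4\sigma^2(\beta_i+\beta_l)/J\le8\Theta C/J.$$

By (10), these indices contribute $o(TC)$. Therefore

$$|G_l-G_i|^2\le(1+o(1))\,\xi^2TC,$$

and (5) holds for large $L$.

(b) The vector $\bar g$ is the average of the $G_i$ with weights $1/(W\beta_i)$. The assertions about the chain now follow from (13) and the two estimates just proved. Those about the long steps follow from (9) and (12).

(c) The new direction is (12) minus $g^+/|g^+|^2$. The norm of (12) is at most $2/R$, so (9) holds again.

Let $u^+=g^+/|g^+|$. By (6) and the orthogonality of the $z_j$, the new matrix is

$$\tilde A=A+\sum_j(t_j-1)v_jv_j'-u^+(u^+)'$$

plus the two terms $qq'/c$ of the long steps. Unused fresh and stock vectors are orthogonal to $g^+$ and to all these corrections, so they are retained.

Next, $r$ conversions with target $\ell$ give an $r$-dimensional space on which $\tilde A=\ell I$. Within it, take the subspace orthogonal to the two vectors $q$. An orthonormal basis of this subspace is the new stock.

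Finally, restrict to the orthogonal complement of the fresh and stock vectors now present. There, $r$ plain indices give $r$ eigenvalues of $\tilde A$ in $[T,\xi T]$. By the interlocking eigenvalue lemma [11, Lemma 3], each of the two rank-one terms reduces the number in this interval by at most one. ∎

It remains to supply the phases with eigenvectors, starting from $D_0=I$. Let $J_*$ be the largest power of 2 not exceeding $L^a/\log^5L$.

**PROPOSITION 3.** *After one initial step, any number of phases can be carried out, and all but $O(\log^2L)$ of them have size $J_*$. If the total number of steps is $k$, then $k+1$ dimensions suffice.*

**PROOF.** Let $e_1,e_2,\dots$ be the coordinate vectors. Take $g_0=e_1$, $g_1=e_2/\Gamma$ and $c_0=1/T$, and count this as a long step of size 1. By Lemma 2, $x_1$ is a checkpoint. It has fresh vectors $e_3,e_4,\dots$ and one raw vector, with eigenvalue $T(1+\Gamma^{-2})$. No phase uses more fresh vectors than it has steps, which gives the dimension.

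Group the phases into *cycles* of $m$ phases of equal size. The sizes of successive cycles are $1,2,4,\dots,J_*,J_*,\dots$.

The first cycle needs no initial stock. It uses a raw vector for $j=0$, which is allowed because $\Gamma\Lambda N^2=o(T)$ when $J=1$. Each phase of a later cycle demands $J$ stock vectors, with $\lambda_0$ chosen as the least admissible level. By Lemma 4(b), the demanded levels satisfy

$$\min_j\lambda_j\ge\frac{T\Lambda}{2\Theta}\ge T\xi^{2-m},\qquad \sum_j\lambda_j=O(\Gamma\Lambda N^2). \tag{14}$$

By (8) and the choice of $J_*$, they exceed 1 and are at most $T\xi^{m-1}$.

A cycle of size $J$ produces the stock for the next cycle, at most $2mJ$ vectors, as follows. In its first phase all indices $j\ge J$ are plain. From the resulting raw vectors, form one batch for the demanded levels at most $T$ and another for those at least $\xi T$. Each batch contains the number demanded plus $2m$ spares.

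In the remaining $m-1$ phases, lower the first batch successively to $T,T/\xi,\dots$, and raise the second to $\xi T,\xi^2T,\dots$. At each level set aside the vectors demanded there. Drop a batch as soon as no demand for it remains. A batch loses at most two vectors per phase, so by (14) all demands are met.

There are $(8m-1)J+1$ indices $j\ge J$, and at most $6mJ$ conversions in a phase. For $m\ge2$, the first phase therefore yields at least $6mJ+1$ raw vectors, and every other phase yields at least one. This supplies the batches, and also the index $j=0$ in the first cycle.

To check (10), suppose that a batch is being raised to level $\ell$. Apart from at most $2m$ spares, each member corresponds to a demanded level at least $\ell$, and there is at least one such demand. By (14), the sum of the targets is $O(m\Gamma\Lambda N^2)$. Lemma 3(b) and (8) give

$$\sum_{\text{raising }j}|v_j|^2=O(J^2L^{-a}\log^4L)=O(J/\log L).\qquad∎$$

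**PROOF OF THEOREM 1.** Carry out $s=\lfloor\log(1/\varepsilon)/(5\log\Gamma)\rfloor$ phases, and let $k$ be the total number of steps.

We must verify (5) for indices $i<j$ that are not in the same chain. Let $l$ be the first long step with $i\le l<j$, and let $r$ be its size. Either $i=l$, or $x_i$ belongs to the chain ending at $x_l$. The sizes of successive long steps decrease by the factor $\Gamma$. Proposition 2(b) and a geometric sum therefore give

$$|g_l|=(1+o(1))r,\qquad g_i=g_l+o(r),\qquad g_j=o(r),$$

$$x_j-x_i=-g_l/T+o(r/T),\qquad f_i-f_j=(1+o(1))\,r^2/(2T).$$

Both $E_{ij}$ and $E_{ji}$ equal $(1+o(1))r^2/(2T)$, and (5) follows because $\xi>1$.

Lemma 1 now provides $f$. Each $p_i$ is a positive multiple of $-D_ig_i$ and satisfies $g_{i+1}'p_i=0$. By strict convexity, the prescribed points are the iterates of Algorithm 1.

Since $|g_k|/|g_0|=\Gamma^{-2s-1}$, (3) gives

$$\Delta_k/\Delta_0\ge\Gamma^{-4s-2}/\kappa\ge\varepsilon^{4/5}/(\kappa\Gamma^2)>\varepsilon.$$

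Because $\log(1/\varepsilon)\ge\log^3L$, at least half of the phases have size $J_*$. Each of these has more than $8mJ_*\asymp L^a/\log^4L$ steps. As $\log\Gamma=o(\log L)$, the bound on $k$ follows. ∎

## 5. Motion of the Eigenvalues and an Upper Bound

The construction had to carry eigenvalues down from the order of $L$, a little at a time. We now show that for $\kappa$ near 1 every slow run must do so, and that this limits its length.

Assume $\eta\le1/100$, so that $\kappa<2$ and $K<2$. Take $L$ large enough that $\omega=\eta^2\mu>1$. Consider any run with $g_0,\dots,g_k$ nonzero, and put $P=\log(\Delta_0/\Delta_k)$. In this section a bar denotes the average over $0\le i<k$.

Let $\hat p_i=p_i/|p_i|$ and $r_i=q_i'\hat p_i=-g_i'\hat p_i$. Kantorovich's inequality for the mean Hessian, the curvature bounds and exactness of the line search give

$$|q_i-r_i\hat p_i|\le\eta r_i,\qquad r_i^2/c_i\ge\mu,\qquad r_i^2\le2L(\Delta_i-\Delta_{i+1}). \tag{15}$$

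We record the motion of eigenvalues by Krein's spectral shift functions [7]. Let $\nu(A,\lambda)$ count the eigenvalues of $A$ above $\lambda$, and put

$$\psi_i(\lambda)=\nu(B_i,\lambda)-\nu(A_i,\lambda),\qquad \chi_i(\lambda)=1-\nu(B_{i+1},\lambda)+\nu(A_i,\lambda).$$

By interlocking, both functions take only the values 0 and 1. For $\tau>0$,

$$F_i(\tau):=\frac{\det(B_i+\tau I)}{\det(A_i+\tau I)}=1+\frac{g_i'(A_i+\tau I)^{-1}g_i}{b_i}=\exp\int_0^\infty\frac{\psi_i(\lambda)}{\lambda+\tau}\,d\lambda. \tag{16}$$

**LEMMA 5.** *The function $\bar\psi+\bar\chi$ is at least 1 on $(0,1)$ and is nondecreasing on $(1,\infty)$. Also $\int_0^\omega\chi_i\,d\lambda/\lambda\le4\eta^2$.*

**PROOF.** The first assertions follow from the telescoping identity

$$k(\bar\psi+\bar\chi)=k+\nu(I,\lambda)-\nu(B_k,\lambda).$$

For the last, put

$$Q(\tau)=\tau\,\frac{\det(B_{i+1}+\tau I)}{\det(A_i+\tau I)}=\tau+\tau\,\frac{q_i'(A_i+\tau I)^{-1}q_i}{c_i}.$$

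Then $Q(0+)=r_i^2/c_i$, and $Q(\omega)\le\omega+Kr_i^2/c_i$ by (15). Expressing the determinant ratio as in (16), we obtain

$$\int_0^\infty\frac{\omega\,\chi_i(\lambda)}{\lambda(\lambda+\omega)}\,d\lambda=\log\frac{Q(\omega)}{Q(0+)}\le\log(K+\eta^2)\le2\eta^2.$$

On $(0,\omega)$ the integrand is at least $\chi_i/(2\lambda)$. ∎

The next lemma says that $\bar\psi$ is small at large arguments unless the function decreases.

**LEMMA 6.** *For $\tau>0$ and $M=1+4L/(\eta^2\tau)$,*

$$\int_0^\infty\frac{\bar\psi(\lambda)}{\lambda+\tau}\,d\lambda\le6\eta^2+\frac{M(P+1)}k .$$

**PROOF.** Write $\langle u,v\rangle=u'(A_i+\tau I)^{-1}v$, $s_i=\langle g_i,g_i\rangle$ and $F_i=F_i(\tau)$. The Sherman–Morrison formula gives $g_i'(B_i+\tau I)^{-1}g_i=s_i/F_i$. Applied to (1), it also gives

$$\frac{s_{i+1}}{F_{i+1}}\ge\langle g_{i+1},g_{i+1}\rangle-\frac{\langle g_{i+1},q_i\rangle^2}{\langle q_i,q_i\rangle}=s_i-\frac{\langle g_i,q_i\rangle^2}{\langle q_i,q_i\rangle}.$$

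Since $A_i\hat p_i=0$, we have $\langle q_i,q_i\rangle\ge r_i^2/\tau$. By (15), $|\langle g_i,q_i\rangle|\le r_i^2/\tau+\eta r_i\sqrt{s_i/\tau}$. Hence

$$s_{i+1}/F_{i+1}\ge(1-2\eta^2)s_i-(4L/\tau)(\Delta_i-\Delta_{i+1}).$$

Put $U_i=s_i/F_i+\eta^2\Delta_i$ and $V_i=s_i+\eta^2\Delta_i$. Using $U_{i+1}\ge\eta^2\Delta_{i+1}$ and Bernoulli's inequality,

$$(1-2\eta^2)V_i\le U_{i+1}\Bigl(1+M\Bigl(\frac{\Delta_i}{\Delta_{i+1}}-1\Bigr)\Bigr)\le U_{i+1}\Bigl(\frac{\Delta_i}{\Delta_{i+1}}\Bigr)^M.$$

Since $F_i-1=s_i/b_i$, (3) gives

$$\frac{F_iU_i}{V_i}\le1+\frac{\eta^2\Delta_i}{b_i}\le1+\frac{\eta^2|g_i|^2}{2\mu b_i}.$$

Take logarithms in the last two displays, sum, and use (2). The result is

$$\sum_{i<k}\log F_i\le k\bigl(\kappa\eta^2-\log(1-2\eta^2)\bigr)+MP+\log(U_k/U_0).$$

The coefficient of $k$ is at most $6\eta^2$. Finally, $U_k\le|g_k|^2/\tau+\eta^2\Delta_k\le M\eta^2\Delta_0\le MU_0$. Now apply (16). ∎

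On the other hand, one part of the gradient contracts rapidly unless $\bar\psi$ has substantial mass above 1. Put

$$S_i=\int_0^1\frac{1-\psi_i}\lambda\,d\lambda,\qquad Y_i=\int_1^\infty\frac{\psi_i\,d\lambda}{(1+\lambda)^2},\qquad Z_i=\int_1^\infty\frac{\psi_i}\lambda\,d\lambda .$$

**LEMMA 7.** *The numbers $h_i=|(I+B_i)^{-1}g_i|$ satisfy*

$$h_{i+1}\le6\,e^{Z_i}\bigl(\sqrt{S_i+2Y_i}+\eta\bigr)\,h_i .$$

**PROOF.** Omit the subscript $i$. Let $u=(I+A)^{-1}g=F(1)(I+B)^{-1}g$. By (16), $F(1)\le2e^Z$, so $|u|\le2e^Zh$. Differentiating (16) at $\tau=1$, and separately letting $\tau\to0$, we find

$$|u|^2=bF(1)\int_0^\infty\frac{\psi\,d\lambda}{(1+\lambda)^2}\le b\,e^Z(1+2Y),\qquad r^2=b\lim_{\tau\to0}\tau F(\tau)=b\,e^{Z-S}.$$

Since $u'\hat p=-r$, it follows that $|u+r\hat p|^2=|u|^2-r^2\le(S+2Y)|u|^2$. The vector

$$u_+=(I+A)^{-1}g_{i+1}=(u+r\hat p)+(I+A)^{-1}(q-r\hat p)$$

therefore has norm at most $(\sqrt{S+2Y}+\eta)|u|$. Finally,

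$$(I+B_{i+1})^{-1}g_{i+1}=u_+-\frac{q'u_+}{c+q'(I+A)^{-1}q}\,(I+A)^{-1}q .$$

Its norm is at most $(1+|q|^2/r^2)|u_+|\le3|u_+|$. ∎

**PROOF OF THEOREM 2.** Take $\tau=L^{1-a^*}$. For large $L$ we have $1<\tau<\omega$ and $L^{a^*}\le M\le5L^{a^*}/\eta^2$. It suffices to rule out $k\ge M(P+1)/\eta^2$.

Suppose that this inequality holds. Lemma 6 gives $\int_\tau^\infty\bar\psi\,d\lambda/\lambda\le14\eta^2$. With Lemma 5,

$$\int_\tau^\omega(\bar\psi+\bar\chi)\,\frac{d\lambda}\lambda\le18\eta^2.$$

By monotonicity, for $1<\lambda\le\tau$ and large $L$,

$$\bar\psi(\lambda)\le\frac{18\eta^2}{\log(\omega/\tau)}\le\frac{19\eta^2}{a^*\log L}.$$

Consequently $\bar Y=o(1)$ as $L\to\infty$, and

$$\bar Z\le19\eta^2\,\frac{1-a^*}{a^*}+14\eta^2\le\log\frac1{48\eta}.$$

Lemma 5 also gives $\bar S\le4\eta^2$, so $\bar S+2\bar Y\le9\eta^2$ for large $L$. Lemma 7 and Jensen's inequality yield

$$\frac1k\log\frac{h_k}{h_0}\le\bar Z+\log(24\eta)\le-\log2 .$$

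But (2) and (3) give

$$\log(h_k/h_0)\ge-(P+\log\kappa)/2-\log(1+kL).$$

The right side is $-o(k)$, uniformly, because $k\ge L^{a^*}(P+1)$. This is a contradiction for large $L$. ∎

## 6. Consequences for Scaling

The worst-case cost of gaining a factor $e$ in accuracy is measured by

$$c^*(\kappa,L)=\limsup_{\varepsilon\to0}\frac{k^*(\kappa,L,\varepsilon)}{\log(1/\varepsilon)}.$$

**COROLLARY 1.** *There is an absolute constant $C_0$ such that, for every $\kappa>1$,*

$$a(\kappa)\le\liminf_{L\to\infty}\frac{\log c^*}{\log L}\le\limsup_{L\to\infty}\frac{\log c^*}{\log L}\le\min\{1,\,C_0\,a(\kappa)\}.$$

*Both limits tend to 1 as $\kappa\to\infty$. Both have order $(\kappa-1)^2/\log(1/(\kappa-1))$ as $\kappa\to1$.*

**PROOF.** By (4), $a$ is increasing and tends to 1, and $a\sim\eta^2/(48\log(1/\eta))$ as $\eta\to0$. Thus $a^*/a$ is bounded for $\eta\le1/100$, and $1/a$ is bounded for $\eta\ge1/100$. Apply Proposition 1 and Theorems 1 and 2. ∎

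One use of the scaling of [11], in the manner of [16], removes this dependence on $L$.

**COROLLARY 2.** *Suppose that $D_0$ is multiplied by $\gamma=p_0'q_0/q_0'q_0$ before the first update. Then at most $1+4\kappa^3\log(1/\varepsilon)$ iterations are needed for any $f\in\mathcal C(\kappa,L)$.*

**PROOF.** The iterates are those of Algorithm 1 applied to $\gamma f$, and $1\le\gamma L\le\kappa$. Apply Proposition 1. ∎

Steepest descent with exact line search needs at most $1+\kappa\log(1/\varepsilon)$ iterations, by (3) and (15). On the examples of Theorem 1, the unscaled algorithms are therefore slower than both alternatives by a power of $L$. Restarting every $n$ steps does not help, since the slow run is shorter than $n$.

## 7. Conclusion

Poor scaling alone can slow the DFP and BFGS algorithms by a power of the scale factor. This happens with exact arithmetic, exact line search and a condition number arbitrarily close to 1. The exponent 1 suggested by the single-step rate is the limiting exponent as $\kappa\to\infty$, while the true exponent tends to zero as $\kappa\to1$.

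The examples depend on the required accuracy, and their dimension grows with the length of the run. They are thus consistent with superlinear convergence on each fixed function. The constants have not been optimized, and we make no claim about typical problems. The exact exponent for a given $\kappa$ remains open.
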